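\documentclass[11pt, reqno, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Amplitude-Independent Filter Length for Greedy $1$-bit Sigma-Delta Quantization of Every Order with a Preloaded State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A greedy $1$-bit Sigma-Delta ($\Sigma\Delta$) scheme turns the samples $y_n$ of a bandlimited signal into bits through the recursion
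\[
q_n=\sign\bigl((h*v)_n+y_n\bigr),\qquad v_n=(h*v)_n+y_n-q_n .
\]
It is called stable if the state $v$ stays bounded. For signals of amplitude $\mu<1$ the classical guarantee is $\|h\|_{\ell^1}+\mu\le 2$. Beyond first order, this requires a filter of length at least $2/(1-\mu)$. Joy, Krahmer and Lupoli recently reduced the length to $O((1-\mu)^{-1/2})$ for sparse second-order filters and oversampled inputs. They left open whether higher orders allow a similar gain, and whether dense filters can do better than sparse ones.

We show that the length need not grow at all if the state may be preloaded with a vector determined by the first sample. For every order $r\ge3$ there is a length $L(r)$ such that, for every $\mu<1$, some $r$-th order filter of length $L(r)$ is stable for all bandlimited signals of amplitude at most $\mu$, provided that the oversampling rate is at least $C_r(1-\mu)^{-22}$. The state is then bounded by $C_r(1-\mu)^{-16r}$. The filter coefficients depend on $\mu$, and we do not prove stability from the zero state.

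In contrast, G\"unt\"urk's sparse filters of any fixed order $r\ge 3$ and sufficiently large length $L$ have no bounded trajectory, from any initial state, for constant inputs with $1-c_r/L<|y|<1$. For these filters the $\ell^1$ criterion gives the correct distance to full scale up to a constant factor.
\end{abstract}

\section{Introduction}

An analog-to-digital converter can gain accuracy by using more quantization levels or by taking more samples. $\Sigma\Delta$ quantization takes the second route. In its most extreme form it spends one bit per sample, and it chooses the bits so that their errors nearly cancel under low-pass filtering. The errors made so far are recorded in an internal state. If a scheme of order $r$ keeps this state bounded, its reconstruction error decays like the $r$-th inverse power of the sampling rate \cite{DD}.

Keeping the state bounded is hardest when the signal comes close to one of the two quantization levels, since almost all bits must then be equal and few are left for corrections. This regime matters in practice. In digital halftoning, for example, a restriction on the amplitude is a restriction on the range of gray values; see \cite[Remark 4.3]{KL}.

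Earlier stability results follow three main approaches. The first treats constant inputs, with the sharpest results available for the second-order modulator \cite{HZ,FF}. The second changes the quantization rule. In this way Y\i lmaz \cite{Yil} handles second order, and Daubechies and DeVore \cite{DD} every order, at any prescribed amplitude below full scale. The third keeps the greedy rule, which makes the new state as small as possible, and designs a finite feedback filter with small $\ell^1$ norm. G\"unt\"urk \cite{Gun} and Deift, G\"unt\"urk and Krahmer \cite{DGK} constructed sparse filters of this kind for every order. The price is memory: the filter length must be inversely proportional to the distance between the amplitude and full scale.

The work closest to ours is that of Joy, Krahmer and Lupoli \cite{JKL}. By using the smoothness of the input, they showed that for sparse second-order filters the square root of this length is enough. They expected improvements for higher orders too, and they asked whether dense filters might be preferable to sparse ones once the $\ell^1$ criterion is given up. For orders three and higher, we know of no earlier improvement on the growth rate of the length given by that criterion.

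This paper addresses both questions. For G\"unt\"urk's sparse filters, we show that the gain stops at order two: at every higher order, the long filters of this family are unstable near full scale even for constant inputs. Our main result goes in the opposite direction. For every order we construct filters whose length does not depend on the amplitude, and which are stable for sufficiently oversampled bandlimited signals when the state is suitably preloaded. The instability result holds for all initial states, so preloading alone does not explain the difference.

Our filters contain a fixed number of weakly damped resonators, tuned to multiples of an irrational frequency. They sustain an oscillation under which the bits form a sampled pulse-width modulated wave. The pulse width controls both the local mean of the bits and their content at the resonant frequencies. The resonators can therefore respond to the local mean, and they provide the long memory that a short filter otherwise lacks.

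Several ingredients have precedents. Self-oscillating pulse-width modulation is a known conversion principle \cite{Roza}, and the smoothing of a relay by a fast oscillation is the subject of dither theory \cite{ZS}. Our averaged equations resemble a neural field with a Heaviside nonlinearity, and we analyze their equilibria through the two edges of a pulse, as in \cite{Amari,CO}. The instability proof uses multipliers in the manner of Zames and Falb \cite{ZF}.

Section~\ref{sec:main} fixes notation and states the results. Section~\ref{sec:sparse} proves the instability of sparse filters. Section~\ref{sec:dense}, which can be read independently of it, constructs the new filters and proves their stability.

\section{Background and Main Results}\label{sec:main}

\subsection{Sigma-Delta quantization}

Let $PW_1(\R)$ be the space of real $f\in L^2(\R)$ whose Fourier transform $\int f(t)e^{-2\pi i\xi t}\,dt$ vanishes outside $[-\frac12,\frac12]$. Such functions tend to zero at infinity and satisfy Bernstein's inequality $\|f'\|_\infty\le\pi\|f\|_\infty$. For an oversampling rate $\lambda$ we write $y_n=f(n/\lambda)$.

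\begin{definition}
The \emph{greedy scheme} with a real filter $h=(h_1,\dots,h_L)$ of length $L$ and initial values $(v_{-L},\dots,v_{-1})$ is
\begin{equation}\label{eq:scheme}
q_n=\sign\bigl((h*v)_n+y_n\bigr),\qquad v_n=(h*v)_n+y_n-q_n,\qquad n\ge0,
\end{equation}
where $(h*v)_n=\sum_{j=1}^Lh_jv_{n-j}$ and $\sign(0)=1$. The filter has \emph{order} $r$ if
\[
N(z):=1-\sum_{j=1}^Lh_jz^j=(1-z)^r\sum_{j=0}^{L-r}g_jz^j
\]
for some coefficients $g_j$. The scheme is \emph{stable} for a class of inputs, with specified initial values, if $\|v\|_\infty$ is bounded uniformly over that class.
\end{definition}

For a filter of order $r$, the sequence $y-q$ is the $r$-th difference of $g*v$. Let $\varphi$ be a Schwartz low-pass kernel that reproduces $f$ from its samples, and put $f_q(t)=\lambda^{-1}\sum_nq_n\varphi(t-n/\lambda)$. Summation by parts gives the standard estimate \cite{DD,Gun}
\begin{equation}\label{eq:error}
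\|f-f_q\|_\infty\le\lambda^{-r}\|\varphi^{(r)}\|_{L^1}\|g\|_{\ell^1}\|v\|_\infty
\end{equation}
when the recursion holds on all of $\Z$. A finite starting time adds boundary terms that decay rapidly after that time.

\subsection{Filter length and signal amplitude}

If $\|y\|_\infty\le\mu$, the initial values lie in $[-1,1]$, and
\begin{equation}\label{eq:l1}
\|h\|_{\ell^1}+\mu\le2,
\end{equation}
then $\|v\|_\infty\le1$ by induction \cite{Ana,Gun}. This criterion forces long filters. Indeed, for $r\ge2$ we have $\sum h_j=1$ and $\sum jh_j=0$. If the negative entries of $h$ add up to $-m$, it follows that $1+m\le Lm$ and $\|h\|_{\ell^1}=1+2m$. Hence \eqref{eq:l1} implies $L\ge1+2/(1-\mu)$.

This order of magnitude is attained by filters of minimal support. Fix integers $0=m_1<m_2<\dots<m_r$. For a positive integer $\sigma$, let the only nonzero entries of $h$ be
\begin{equation}\label{eq:sparse}
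h_{n_j}=d_j:=\prod_{l\ne j}\frac{n_l}{n_l-n_j},\qquad n_j=1+\sigma m_j,\qquad j=1,\dots,r.
\end{equation}
The $d_j$ are the Lagrange weights for extrapolation to $0$. The filter therefore has order $r$. Its length is $1+\sigma m_r$, and $\|h\|_{\ell^1}=1+O(1/\sigma)$. G\"unt\"urk's choice is $m_j=(j-1)^2$.

For $r=2$, $m_2=1$ and $\sigma\ge3$, it is shown in \cite{JKL} that \eqref{eq:sparse} is stable for sufficiently oversampled bandlimited signals of amplitude below $1-e^2/(\sigma+1)^2$. Our first result is that this has no analogue at higher orders.

\begin{theorem}\label{thm:sparse}
Fix $r\ge3$ and integers $0=m_1<\dots<m_r$. There are $c>0$ and $\sigma_0$ such that, for $\sigma\ge\sigma_0$ and every constant input $y$ with
\[
1-c/\sigma<|y|<1,
\]
the scheme \eqref{eq:scheme} with the filter \eqref{eq:sparse} has an unbounded state for all initial values. This remains true if the value $\pm1$ of $\sign(0)$ may be chosen freely at every step.
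\end{theorem}

The same filters are then not stable for $\{f\in PW_1(\R):\|f\|_\infty\le\mu\}$ when $1-c/\sigma<\mu<1$, at any sampling rate and however the initial values are chosen. Otherwise we could let $f$ tend locally uniformly to the constant $\mu$ and pass to a bounded limiting trajectory.

Our main result shows that this obstruction can be avoided with other filters. A more detailed version is Theorem~\ref{thm:main2}.

\begin{theorem}\label{thm:main}
For every $r\ge3$ there are an integer $L$ and a constant $C$, depending only on $r$, with the following property. For every $\mu\in(0,1)$ there are an $r$-th order filter of length $L$ and a map $\bar v:[-\mu,\mu]\to\R^L$ such that
\[
\|v\|_\infty\le C(1-\mu)^{-16r}
\]
whenever $f\in PW_1(\R)$, $\|f\|_\infty\le\mu$, $\lambda\ge C(1-\mu)^{-22}$, and the initial values lie in $\bar v(f(0))+[-1,1]^L$.
\end{theorem}

A third-order filter also has order two, so the length can be kept bounded at second order as well. The theorem does not contain the result of \cite{JKL}, which has small explicit constants and starts in the cube $[-1,1]^L$ itself. We start in a translate of that cube. We have not tried to optimize $L$, $C$ or the exponents.

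\section{Instability of Sparse Filters beyond the \texorpdfstring{$\ell^1$}{l1} Guarantee}\label{sec:sparse}

For the input $y=1-2\rho$, a bounded trajectory emits the bit $-1$ with frequency $\rho$. The quantization error must then have energy at frequencies of size at most a constant times $\rho$. The greedy rule also imposes a sign condition on the spectrum of this error. We first derive both facts and then show that they are incompatible for the filters \eqref{eq:sparse}.

\begin{lemma}\label{lem:spectral}
Suppose that $z=1$ is the only zero of $N$ on the unit circle. Let $0<\rho\le\frac14$, and assume that \eqref{eq:scheme} has a bounded trajectory for the constant input $y=1-2\rho$, with any choices of $\sign(0)$. Then there are a number $\mathfrak m>0$ and a finite measure $\nu$ on $[-\pi,\pi)\setminus\{0\}$, with $\int|N(e^{-i\xi})|^{-2}d\nu<\infty$, such that:
\begin{itemize}
\item[i)] for all $j\in\Z$,
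\[
\int\re\Bigl[(1-e^{ij\xi})\Bigl(\frac1{N(e^{-i\xi})}-1\Bigr)\Bigr]d\nu(\xi)\le0;
\]
\item[ii)] every interval of length at most $\rho$ has measure at most $10\mathfrak m$, and $\nu([-R\rho,R\rho])\ge\mathfrak m/2$, where $R\ge1$ is an absolute constant.
\end{itemize}
\end{lemma}

\begin{proof}
Put $p_n=(1-q_n)/2\in\{0,1\}$. The quantizer input $v_n+q_n$ is nonpositive if $p_n=1$ and nonnegative if $p_n=0$. Hence
\begin{equation}\label{eq:closed}
v_n-(h*v)_n=2(p_n-\rho),\qquad (p_n-p_{n-j})(v_n+q_n)\le0 .
\end{equation}
Take a weak limit of the time averages of the shifts of the trajectory. This gives a bounded stationary process $(v_n,p_n)_{n\in\Z}$. The conditions \eqref{eq:closed} are closed, so they hold almost surely for all $n$ and $j$. Since $N(1)=0$, we have $\E p_n=\rho$.

i) Define the measure $\nu_v$ by $\E v_0v_j=\int e^{ij\xi}d\nu_v$. By \eqref{eq:closed}, the spectral measure of $p-\rho$ is $d\nu=\frac14|N(e^{-i\xi})|^2d\nu_v$. It has no atom at $0$ and has the stated integrability. Moreover,
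\[
\E(p_0-p_{-j})v_0=2\int\frac{1-e^{ij\xi}}{N(e^{-i\xi})}\,d\nu,\qquad
\E(p_0-p_{-j})q_0=-2\int(1-e^{ij\xi})\,d\nu .
\]
The sum of these two numbers is nonpositive by \eqref{eq:closed}.

ii) Let $n=\lfloor1/(2\rho)\rfloor$, so that $\frac14\le n\rho\le\frac12$. Put
\[
\mathcal F(\xi)=\Bigl|\frac1n\sum_{j=1}^{n}e^{ij\xi}\Bigr|^2,\qquad
\mathfrak m=\int\mathcal F\,d\nu=\frac1{n^2}\,\E\Bigl(\sum_{j=1}^{n}p_j-n\rho\Bigr)^2 .
\]
An integer differs from $n\rho$ by at least $\frac14$, so $\mathfrak m\ge\rho^2/4$. We now use Wiener's majorant argument; see \cite[Chapter 7]{Mont}. Both $\mathcal F$ and $\nu^+=\nu+\rho^2\delta_0$ have nonnegative Fourier coefficients, those of $\nu^+$ being $\E p_0p_j$. Thus, for every $\xi_0$,
\[
\int\mathcal F(\xi-\xi_0)\,d\nu^+(\xi)\le\int\mathcal F\,d\nu^+=\mathfrak m+\rho^2\le5\mathfrak m .
\]
As $\mathcal F\ge\frac12$ on $[-\rho,\rho]$, the first claim follows. Combining it with $\mathcal F(\xi)\le16\pi^2\rho^2/\xi^2$, we get $\int_{|\xi|>R\rho}\mathcal F\,d\nu\le\mathfrak m/2$ for a large absolute $R$. Since $\mathcal F\le1$, this gives the second claim.
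\end{proof}

In the rest of this section, constants depend only on $r$ and the $m_j$.

\begin{lemma}\label{lem:multiplier}
Let $r\ge3$. There are $b\in\{-1,1\}$ and $x_0,c,C>0$ such that the following holds for the filter \eqref{eq:sparse} when $\sigma$ is large. The only zero of $N$ on the unit circle is $1$, and the function
\[
W(\xi)=\re\Bigl[Z(\xi)\Bigl(\frac1{N(e^{-i\xi})}-1\Bigr)\Bigr],\qquad Z(\xi)=1-\frac1\sigma\sum_{j=1}^\sigma e^{ibj\xi},
\]
satisfies
\[
W(\xi)\ge\frac c{\sigma\xi^2}\quad\text{for }0<|\xi|\le\frac{x_0}\sigma,\qquad
W(\xi)\ge-\frac12-\frac C{\sigma\xi^2}\quad\text{for }\frac{x_0}\sigma\le|\xi|\le\pi .
\]
\end{lemma}

\begin{proof}
For $j\ge2$, formula \eqref{eq:sparse} shows that $\sigma d_j$ tends to a nonzero rational number $D_j$. Since $\sum d_j=1$,
\begin{equation}\label{eq:Nsparse}
N(z)=1-z+z\sum_{j=2}^rd_j(1-z^{\sigma m_j}).
\end{equation}
Consequently, locally uniformly for complex $s$,
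\[
\sigma N(e^{-s/\sigma})\longrightarrow\Psi(s):=s+\sum_{j=2}^rD_j(1-e^{-m_js}).
\]

\noindent\textbf{Step 1: low frequencies.}
The number $N(e^{-s})$ is the error at $0$ of polynomial interpolation of $t\mapsto e^{-st}$ at the nodes $n_j$. The divided difference formula for this error gives
\[
N(e^{-s})=\frac{n_1\cdots n_r}{r!}\,s^r\Bigl(1-\frac{n_1+\dots+n_r}{r+1}\,s+\cdots\Bigr).
\]
Hence $\Psi(s)=D s^r(1-\bar ms+\cdots)$, where $D=m_2\cdots m_r/r!>0$ and $\bar m=\sum m_j/(r+1)\ge\frac34$. In the variable $s=i\sigma\xi$, the function $Z$ converges locally uniformly to
\[
1-\int_0^1e^{bts}\,dt=-\frac b2\,s\Bigl(1+\frac b3s+\cdots\Bigr).
\]
The functions $H_\sigma(s)=\sigma^{-1}s^{r-1}Z\cdot(1/N-1)$ are therefore analytic on a fixed disc around $0$. They have real Taylor coefficients and converge uniformly there to
\[
-\frac b{2D}\Bigl(1+\Bigl(\bar m+\frac b3\Bigr)s+\cdots\Bigr).
\]
For imaginary $s$, only even powers of $s$ contribute to $W/\sigma=\re[s^{1-r}H_\sigma(s)]$. The leading one is $s^{1-r}$ for odd $r$ and $s^{2-r}$ for even $r$. Its exponent is at most $-2$ because $r\ge3$. Its coefficient has a nonzero limit whose sign changes with $b$, because $\bar m>\frac13$. Choose $b$ so that this term is positive on the imaginary axis. The first bound follows for small $x_0\le1$.

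\smallskip\noindent\textbf{Step 2: absence of resonances.}
Suppose that $\Psi(ix)=0$ with $x$ real. Taking real parts gives $\sum_{j\ge2}D_j(1-\cos m_jx)=0$, so $e^{ix}$ is algebraic. The equation $\Psi(ix)=0$ then shows that $ix$ is algebraic too. By the Hermite--Lindemann theorem \cite[Chapter 1]{Baker}, $e^\alpha$ is transcendental for every algebraic $\alpha\ne0$. Thus $x=0$.

By \eqref{eq:Nsparse}, $|N(z)-(1-z)|\le C/\sigma$ on the unit circle. So $|N(e^{-i\xi})|\ge c|\xi|$ for $x_1/\sigma\le|\xi|\le\pi$, where $x_1$ is a large constant. For large $\sigma$ such a bound also holds when $x_0\le\sigma|\xi|\le x_1$, since $\Psi(i\sigma\xi)$ does not vanish there.

\smallskip\noindent\textbf{Step 3: the remaining frequencies.}
Let $z=e^{-i\xi}$ and $x_0/\sigma\le|\xi|\le\pi$. Step 2 gives
\[
\frac1{N(z)}-1=\frac z{1-z}+O\Bigl(\frac1{\sigma\xi^2}\Bigr).
\]
Also $|Z|\le2$, $|Z-1|\le\pi/(\sigma|\xi|)$ and $\re\frac z{1-z}=-\frac12$. This proves the second bound.
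\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
By symmetry, we may assume $y=1-2\rho>0$. Let $\sigma$ be large, let $0<R\rho\le x_0/\sigma$, and suppose that a bounded trajectory exists. Averaging Lemma~\ref{lem:spectral} i) over $j=b,2b,\dots,\sigma b$ gives $\int W\,d\nu\le0$. Split the set $\{|\xi|>x_0/\sigma\}$ into intervals of length at most $\rho$, and apply Lemma~\ref{lem:spectral} ii) and Lemma~\ref{lem:multiplier}. We obtain
\[
0\ge\int W\,d\nu\ge\frac{c\,\mathfrak m}{2\sigma R^2\rho^2}-\frac{C\mathfrak m}\rho\Bigl(1+\int_{x_0/\sigma}^\infty\frac{d\xi}{\sigma\xi^2}\Bigr).
\]
The last integral equals $1/x_0$. Hence $\sigma\rho$ is bounded below by a positive constant, which proves the theorem.
\end{proof}

\section{Stable Filters of Amplitude-Independent Length}\label{sec:dense}

Fix $r\ge3$. We first introduce an averaged system and choose its parameters once for all input levels. Next we prove that this system has an attracting circle of equilibria for every constant input in $(-1,1)$. We then realize it by a filter of fixed length. Finally we show that the trajectories of the scheme follow the equilibria as the input varies.

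\subsection{Problem setup and key concepts}

The state $v$ is the response of the linear system $1/N$ to the error $y-q$. The zero of $N$ at $1$ gives a chain of $r$ integrators. A zero close to $e^{-ik\omega}$ gives a resonator, whose output has the form $B_ke^{ikn\omega}$ with a slowly varying amplitude $B_k$. This motivates the following definition.

\begin{definition}
A \emph{resonator bank} consists of a finite set $\Lambda=-\Lambda\subset\Z\setminus\{0\}$, rates $\alpha_k=\alpha_{-k}>0$, and real gains $\gamma_k=\gamma_{-k}\ne0$, for $k\in\Lambda$. Its states are the vectors $x=(A_1,\dots,A_r,(B_k)_{k\in\Lambda})$ with $A_j\in\R$ and $B_{-k}=\overline{B_k}\in\mathbb C$, equipped with the Euclidean norm. Put
\[
w_x(\theta)=A_r+\sum_{k\in\Lambda}B_ke^{ik\theta},\qquad
Q_k(x)=\frac1{2\pi}\int_{-\pi}^\pi\sign\bigl(w_x(\theta)\bigr)e^{-ik\theta}\,d\theta .
\]
The \emph{averaged system} $\dot x=\mathcal V(x,y)$ is
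\begin{equation}\label{eq:averaged}
\dot A_1=y-Q_0(x),\qquad\dot A_j=A_{j-1}\quad(2\le j\le r),\qquad
\dot B_k=\alpha_k\bigl(\gamma_kQ_k(x)-B_k\bigr).
\end{equation}
\end{definition}

We look for equilibria at which $w_x$ is positive exactly on an arc $(-a,a)$. Their existence and stability are governed by the kernel
\[
K(t,s)=\sum_{k\in\Lambda}\frac{\gamma_k\alpha_k}{s+\alpha_k}\,e^{ikt},
\]
which is even in $t$. The primitive $F(t)=\int_0^tK(t',0)\,dt'$ is odd and $2\pi$-periodic. For $a\in(0,\pi)$, put $S_a=K(0,0)-K(2a,0)$ and
\begin{align*}
\mathcal D_a^+(s)&=S_a+2s^{-r}-K(0,s)-K(2a,s),\\
\mathcal D_a^-(s)&=S_a-K(0,s)+K(2a,s).
\end{align*}

\begin{definition}
A resonator bank is \emph{admissible} if there are $c>0$ and $0<\eta\le\frac12\min\{1,\min_k\alpha_k\}$ with the following properties.
\begin{itemize}
\item[(A1)] If $0<t_1\le t_2\le t_3$ and $t_1+t_2+t_3=2\pi$, then
\[
F(t_1)+F(t_2)+F(t_3)\ge c\,t_1t_2^2 .
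\]
\item[(A2)] If $a\in(0,\pi)$, $\re s\ge-\eta$ and $s\ne0$, then
\[
|\mathcal D_a^+(s)|\ge c\,\frac{(1+|s|)^{r-1}}{|s|^r},\qquad
|\mathcal D_a^-(s)|\ge c\,\frac{|s|\sin^2a}{(1+|s|)^2}.
\]
\end{itemize}
\end{definition}

Condition (A1) will give an equilibrium for every pulse width. The two parts of (A2) control perturbations of the width and of the position of the pulse. One finite bank has to serve all $a\in(0,\pi)$. This is the reason that the filter length will not depend on the amplitude.

\subsection{Construction of an admissible resonator bank}

We start with a transfer function that would stabilize the integrators if every resonator could be given this response.

\begin{lemma}\label{lem:template}
Let $\beta_0\in(0,1)$. There are $\vartheta\in(0,1)$, $\eta\in(0,\vartheta/2]$ and $c_0>0$ such that
\[
\psi(s)=\frac{s(1+\vartheta s)^{r-2}}{(s+\vartheta)(s+2\vartheta)\cdots(s+r\vartheta)}
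\]
satisfies
\[
\bigl|S+2s^{-r}+\beta\psi(s)\bigr|\ge c_0\frac{(1+|s|)^{r-1}}{|s|^r},\qquad
\Bigl|\frac{Ss}{s+1}+\psi(s)\Bigr|\ge c_0\frac{|s|}{(1+|s|)^2}
\]
for all $S\in[0,c_0]$, $\beta\in[\beta_0,2]$ and $s\ne0$ with $\re s\ge-\eta$.
\end{lemma}

\begin{proof}
Write $s^r\psi(s)=s\Theta(s)$, where $\Theta(s)=(1+\vartheta s)^{r-2}\prod_{j=1}^r\frac s{s+j\vartheta}$. We claim that $2+\beta s\Theta(s)\ne0$ for $\re s\ge0$ if $\vartheta$ is small. There are three ranges.
\begin{itemize}
\item If $|s|\le\vartheta^{1/2}$, then $|\Theta|\le2$, so $|\beta s\Theta|<2$.
\item If $\vartheta^{1/2}\le|s|\le\vartheta^{-1/2}$, then $|\Theta-1|<1$, so $|\beta s(\Theta-1)|<\beta|s|\le|2+\beta s|$.
\item If $|s|\ge\vartheta^{-1/2}$, then $|\Theta|\ge\frac12$, so $|\beta s\Theta|>2$.
\end{itemize}
Fix such a $\vartheta$. The function $(s+1)\psi(s)/s$ has no zeros or poles in $\re s\ge0$ either.

As $s\to\infty$,
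\[
2s^{-r}+\beta\psi(s)=\frac{\beta\vartheta^{r-2}}s+O(|s|^{-2}),\qquad
\frac{s+1}s\,\psi(s)=\frac{\vartheta^{r-2}}s+O(|s|^{-2}).
\]
Moreover, $|S+t/s|\ge t/(2|s|)$ if $S\ge0$, $t>0$ and $|\arg s|\le3\pi/4$. This proves both bounds, for all $S\ge0$, when $\re s\ge-1$ and $|s|\ge R_0$ with $R_0$ large.

On the compact set where $|s|\le R_0$, $\re s\ge0$ and $\beta\in[\beta_0,2]$, the functions $2+\beta s^r\psi(s)$ and $(s+1)\psi(s)/s$ are bounded away from zero. By continuity, this persists for $\re s\ge-\eta$ and after adding $Ss^r$ and $S$, respectively, provided that $\eta$ and $S$ are small.
\end{proof}

We cannot use $\psi$ directly, since each resonator has only one pole. Instead we expand
\begin{equation}\label{eq:psi}
\psi(s)=\sum_{j=1}^rb_j\frac{j\vartheta}{s+j\vartheta},\qquad b_j\in\R,
\end{equation}
and distribute the $r$ terms at random over many harmonics. As with the random trigonometric sums of Salem and Zygmund \cite{SZ}, the resulting error is uniformly small.

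Let $M=2n-1\ge3$ be odd, and put
\[
\chi(t)=\min\{1,M\dist(t,2\pi\Z)\},\qquad\Phi(t)=\frac1M\sum_{k=M+1}^{2M}\cos kt .
\]
Let $U$ be the even trigonometric polynomial of degree $M$ and mean zero with
\[
-U'(t)=\frac{\sin t}{n^2}\Bigl(\frac{\sin(nt/2)}{\sin(t/2)}\Bigr)^4 .
\]

\begin{lemma}\label{lem:kernels}
There are absolute constants $\beta_0\in(0,1)$ and $c,C>0$ such that:
\begin{itemize}
\item[i)] $1+\Phi\ge\beta_0$ and $1-\Phi\ge\beta_0\chi^2$.
\item[ii)] $U$ is nonincreasing on $[0,\pi]$, and $-U'(t)\ge cM^2t$ on $[0,1/M]$. Moreover, $|U|\le C$ and $c\chi^2\le U(0)-U\le C\chi^2$.
\item[iii)] Given $\kappa>0$, for all large $M$ there are labels $j(k)\in\{1,\dots,r\}$, $M<k\le2M$, such that the functions
\[
E_j(t)=\frac1M\sum_{k=M+1}^{2M}\bigl(r\mathbf 1_{\{j(k)=j\}}-1\bigr)\cos kt,\qquad 1\le j\le r,
\]
satisfy, for all $t$,
\[
|E_j(t)|\le\kappa^2,\qquad|E_j(t)-E_j(0)|\le2\kappa^2\chi(t)^2,\qquad\Bigl|\int_0^tE_j\Bigr|\le\frac{\kappa^2}M .
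\]
\end{itemize}
\end{lemma}

\begin{proof}
i) We have $|\Phi(t)|\le\Phi_1(t):=|\sin(Mt/2)|/(M|\sin(t/2)|)$. For $|t|\le\pi/M$,
\[
1-\Phi_1(t)^2=\frac1{M^2}\sum_{k,l=1}^M\bigl(1-\cos(k-l)t\bigr)\ge\frac{(M^2-1)t^2}{3\pi^2}.
\]
For $\pi/M\le|t|\le\pi$ we have $\Phi_1(t)\le(M\sin\frac\pi{2M})^{-1}\le\frac23$. Thus $1-|\Phi|\ge c\chi^2$. It remains to note that $\Phi(t)\ge0$ whenever $\chi(t)\le\frac12$.

ii) On $[0,\pi]$ we have $0\le-U'(t)\le C\min\{M^2t,M^{-2}t^{-3}\}$. On $[0,1/M]$ we have $-U'(t)\ge cM^2t$. Integrate these bounds and use that $U$ has mean zero.

iii) Choose the labels independently and uniformly. Consider the $3r$ periodic functions $E_j$, $M^{-2}E_j''$ and $M\int_0^tE_j$. Each is Lipschitz with constant $8rM$. At a fixed point, each is a sum of $M$ independent centered variables bounded by $4r/M$. By Hoeffding's inequality, the probability that one of these functions exceeds $\kappa^2/2$ in modulus at one of $M^2$ equally spaced points is at most
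\[
6rM^2\exp\bigl(-\kappa^4M/(128r^2)\bigr).
\]
For large $M$, some choice of labels therefore makes all $3r$ functions bounded by $\kappa^2$ everywhere. The bound on $E_j(t)-E_j(0)$ follows from those on $E_j$ and $E_j''$, since $E_j'(0)=0$.
\end{proof}

\begin{prop}\label{prop:bank}
For every $r\ge3$ there is an admissible resonator bank.
\end{prop}

\begin{proof}
Take $\beta_0$ from Lemma~\ref{lem:kernels}, and then $\psi,\eta,c_0$ from Lemma~\ref{lem:template}. Let $\kappa>0$ be small, and choose $M$ and the labels as in Lemma~\ref{lem:kernels} iii). In this proof, the constants $c$, $C$ and those implied by $O(\cdot)$ do not depend on $\kappa$ or $M$. Define
\[
K(t,s)=\frac{\kappa U(t)}{s+1}-\frac rM\sum_{k=M+1}^{2M}b_{j(k)}\frac{j(k)\vartheta}{s+j(k)\vartheta}\cos kt .
\]
Every harmonic carries a single pole, and there is no constant term. After omitting harmonics with zero coefficient, this is the kernel of a resonator bank with all $\alpha_k\ge\vartheta$. By \eqref{eq:psi},
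\begin{equation}\label{eq:K}
K(t,s)=\frac{\kappa U(t)}{s+1}-\Phi(t)\psi(s)-\sum_{j=1}^rb_jE_j(t)\frac{j\vartheta}{s+j\vartheta}.
\end{equation}
Since $\psi(0)=0$, we have $K(\cdot,0)=\kappa U-\sum_jb_jE_j$.

\smallskip\noindent\textbf{Step 1: condition (A1).}
Write $\chi_l=\chi(t_l)$ for $l=1,2$, and note that $t_2\le\pi$. As $F(t_3)=-F(t_1+t_2)$,
\[
F(t_1)+F(t_2)+F(t_3)=\int_0^{t_1}\bigl(K(t,0)-K(t+t_2,0)\bigr)\,dt .
\]
In this integral, $0\le t\le t_2\le t+t_2\le2\pi-t_2$. Therefore
\[
U(t)-U(t+t_2)\ge U(t)-U(t_2)\ge0 .
\]
For $t\le\chi_1/(2M)$, the middle expression is at least $U(\chi_2/(2M))-U(\chi_2/M)\ge c\chi_2^2$. So $\kappa U$ contributes at least $c\kappa\chi_1\chi_2^2/M$.

Next we bound $\int_0^{t_1}(E_j(t)-E_j(t+t_2))\,dt$. If $t_1\ge1/M$, then $\chi_1=\chi_2=1$, and the bound on the primitive of $E_j$ gives $3\kappa^2/M$. If $t_1<1/M$, then $t_1=\chi_1/M$. The integrand is then at most $10\kappa^2\chi_2^2$ in modulus, because $\chi(t)\le\chi_2$ and $\chi(t+t_2)\le2\chi_2$. In both cases,
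\[
F(t_1)+F(t_2)+F(t_3)\ge(c\kappa-C\kappa^2)\,\chi_1\chi_2^2/M .
\]
Since $\chi_l\ge t_l/\pi$, condition (A1) holds if $\kappa$ is small.

\smallskip\noindent\textbf{Step 2: condition (A2).}
Write $\chi=\chi(2a)$ and $\Phi=\Phi(2a)$. By Lemma~\ref{lem:kernels},
\[
S_a=\kappa\bigl(U(0)-U(2a)\bigr)-\sum_jb_j\bigl(E_j(0)-E_j(2a)\bigr)
\]
satisfies $0<S_a\le C\kappa\chi^2$ for small $\kappa$. We may thus assume that both $S_a$ and $S_a/(1-\Phi)$ lie in $[0,c_0]$. For $\re s\ge-\eta$, equation \eqref{eq:K} gives
\[
\mathcal D_a^+(s)=S_a+2s^{-r}+(1+\Phi)\psi(s)+O\Bigl(\frac\kappa{1+|s|}\Bigr)
\]
and
\begin{align*}
\mathcal D_a^-(s)&=\kappa\bigl(U(0)-U(2a)\bigr)\frac s{s+1}+(1-\Phi)\psi(s)-\sum_jb_j\bigl(E_j(0)-E_j(2a)\bigr)\frac s{s+j\vartheta}\\
&=(1-\Phi)\Bigl(\frac{S_a}{1-\Phi}\,\frac s{s+1}+\psi(s)\Bigr)+O\Bigl(\frac{\kappa^2\chi^2|s|}{(1+|s|)^2}\Bigr).
\end{align*}
Recall that $1+\Phi\in[\beta_0,2]$ and $1-\Phi\ge\beta_0\chi^2$. Lemma~\ref{lem:template} bounds both main terms from below. For small $\kappa$, the errors are at most half of these bounds. Since $\chi\ge\sin a$, condition (A2) follows.
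\end{proof}

We fix this bank for the rest of the paper. From now on, $c$, $C$ and implied constants depend only on $r$ and may change from line to line.

\subsection{Stability of the averaged system for constant inputs}

For $y\in(-1,1)$, put $a=\pi(1+y)/2$ and define the state $x(y)$ by
\[
A_1=\dots=A_{r-1}=0,\qquad A_r=-\frac{F(2a)}\pi,\qquad B_k=\gamma_k\frac{2\sin ka}{\pi k}.
\]
The map $y\mapsto x(y)$ is bounded and Lipschitz. The rotations $B_k\mapsto e^{ik\phi}B_k$ translate $w_x$. They are isometries and commute with $\mathcal V(\cdot,y)$. Let $\mathcal X_y$ be the orbit of $x(y)$ under these rotations.

\begin{lemma}\label{lem:equilibria}
There is $c_1>0$ such that the following holds for $\eps\in(0,1)$ and $|y|\le1-\eps$. Every point of $\mathcal X_y$ is an equilibrium of \eqref{eq:averaged}. If $\dist(x,\mathcal X_y)\le c_1\eps^4$, then:
\begin{itemize}
\item[i)] $w_x$ has exactly two zeros on the circle, and for $0<t\le c_1\eps^4$ the set $\{|w_x|\le t\}$ lies in two arcs of length at most $Ct\eps^{-2}$;
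\item[ii)] $\mathcal V(\cdot,y)$ is smooth near $x$, with $\|D_x\mathcal V\|\le C\eps^{-2}$ and $\|D_x^2\mathcal V\|\le C\eps^{-6}$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $w=w_{x(y)}$ is given by
\[
\pi w(\theta)=F(a+\theta)+F(a-\theta)-F(2a).
\]
In particular $w(\pm a)=0$ and $\pi w'(\pm a)=\mp S_a$. Since $F$ is odd and periodic,
\[
\pi w(\theta)=
\begin{cases}
F(a+\theta)+F(a-\theta)+F(2\pi-2a),&-a<\theta<a,\\
-\bigl[F(\theta-a)+F(2\pi-a-\theta)+F(2a)\bigr],&a<\theta<2\pi-a.
\end{cases}
\]
In each case the three arguments are positive and add up to $2\pi$. At least two of them exceed $\eps$, since $\min\{a,\pi-a\}\ge\pi\eps/2$. By (A1), $w$ is positive on the first arc and negative on the second, and
\begin{equation}\label{eq:wlower}
|w(\theta)|\ge c\eps^2\min\{\eps,\dist(\theta,\pm a+2\pi\Z)\},\qquad S_a\ge c\eps^2 .
\end{equation}
It follows that $Q_0(x(y))=2a/\pi-1=y$ and $Q_k(x(y))=2\sin(ka)/(\pi k)$ for $k\ne0$. So $x(y)$ and its rotations are equilibria.

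For the remaining claims we may assume, after a rotation, that $|x-x(y)|\le c_1\eps^4$. By \eqref{eq:wlower} and $|w''|\le C$, there are disjoint arcs of radius $c\eps^2$ around $\pm a$ on which $|w'|\ge c\eps^2$. Outside these arcs, $|w|\ge c\eps^4$. For small $c_1$, both bounds hold for $w_x$ with smaller constants and the same signs. This proves i).

Implicit differentiation of $w_x(\theta)=0$ shows that the two zeros are smooth functions of $x$. Their first derivatives are $O(\eps^{-2})$ and their second derivatives are $O(\eps^{-6})$. Each $Q_k$ is a smooth function of the two zeros, with bounded derivatives. This proves ii).
\end{proof}

The Jacobian at these equilibria may be large when $|y|$ is close to $1$. Its exponential nevertheless stays uniformly bounded.

\begin{prop}\label{prop:linear}
Let $|y|<1$, $x_*\in\mathcal X_y$ and $J=D_x\mathcal V(x_*,y)$. There is a projection $\Pi$ onto the tangent line of $\mathcal X_y$ at $x_*$ such that
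\[
\|\Pi\|\le C,\qquad\|e^{tJ}-\Pi\|\le Ce^{-\eta t}\quad\text{for all }t\ge0 .
\]
\end{prop}

\begin{proof}
We may take $x_*=x(y)$. We complexify the state space, so that the $B_k$ become independent coordinates. A perturbation $z$ moves the zeros $\pm a$ outward by $\pi w_z(\pm a)/S_a$, to first order. Hence
\[
DQ_k(x_*)z=S_a^{-1}\bigl(w_z(a)e^{-ika}+w_z(-a)e^{ika}\bigr).
\]
Let $J_0$ be the linear map obtained from \eqref{eq:averaged} by deleting $y$ and all $Q_k$. Define vectors and functionals
\[
\mathbf b_\pm=\bigl(-1,0,\dots,0,(\alpha_k\gamma_ke^{\mp ika})_{k\in\Lambda}\bigr),\qquad\mathbf l_\pm z=w_z(\pm a).
\]
Then $J=J_0+S_a^{-1}(\mathbf b_+\mathbf l_++\mathbf b_-\mathbf l_-)$. With $\mathcal R=(s-J_0)^{-1}$, we have
\[
\mathbf l_\pm\mathcal R\mathbf b_\pm=-s^{-r}+K(0,s),\qquad\mathbf l_\pm\mathcal R\mathbf b_\mp=-s^{-r}+K(2a,s).
\]
This $2\times2$ matrix becomes diagonal for the even and odd combinations $\mathbf b_{e},\mathbf b_{o}=(\mathbf b_+\pm\mathbf b_-)/\sqrt2$ and $\mathbf l_{e},\mathbf l_{o}=(\mathbf l_+\pm\mathbf l_-)/\sqrt2$. The formulas for a rank-two perturbation give
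\begin{align}
\det(s-J)&=S_a^{-2}\,s^r\,\mathcal D_a^+(s)\,\mathcal D_a^-(s)\prod_{k\in\Lambda}(s+\alpha_k),\label{eq:det}\\
(s-J)^{-1}&=\mathcal R+\mathcal R\Bigl(\frac{\mathbf b_e\mathbf l_e}{\mathcal D_a^+(s)}+\frac{\mathbf b_o\mathbf l_o}{\mathcal D_a^-(s)}\Bigr)\mathcal R .\label{eq:resolvent}
\end{align}
Note that $\mathcal D_a^-(0)=0$. By (A2) and \eqref{eq:det}, the only eigenvalue of $J$ in $\re s\ge-\eta$ is a simple eigenvalue at $0$. Its eigenvector is tangent to $\mathcal X_y$, since this curve consists of equilibria. Let $\Pi$ be the corresponding spectral projection.

Let $\re s\ge-\eta$ and $|s|\ge\eta$. Then $\|\mathcal R\|\le C/|s|$. Also $\|\mathbf b_e\mathbf l_e\|\le C$ and $\|\mathbf b_o\mathbf l_o\|\le C\sin^2a$, because $|\sin ka|\le|k|\sin a$. Thus (A2) and \eqref{eq:resolvent} give
\[
\|(s-J)^{-1}\|\le C/|s|,
\]
uniformly in $a$. For $t>0$, Laplace inversion gives
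\[
te^{tJ}=\frac1{2\pi i}\int_{\re s=1/t}e^{st}(s-J)^{-2}\,ds .
\]
It follows that $\|e^{tJ}\|\le C$ for $t\le1$. Moving the contour to $\re s=-\eta$ picks up the residue $t\Pi$, so $\|e^{tJ}-\Pi\|\le Ce^{-\eta t}/t$ for all $t>0$. Taking $t=1$ bounds $\|\Pi\|$, and the claim follows.
\end{proof}

\subsection{Realization by a filter of fixed length}

The averaged system will run on a time scale of $\tau^{-2}$ samples, where $\tau$ is small. To be comparable with the $r$ integrators on this scale, the resonators need residues of size $\tau^{2-2r}$ with prescribed phases. The function $1/N$ has no numerator with which to adjust them. We adjust them instead by placing a more strongly damped multiple pole next to each resonator.

Let $\omega=\pi(\sqrt5-1)$, $\omega_k=e^{ik\omega}$ and $\ell=2r-2$. The numbers $\omega_k$, $k\in\Lambda$, are distinct and differ from $1$. Put
\[
\Gamma_0=\prod_{k\in\Lambda}(1-\omega_k)^{-\ell-1}>0,\qquad
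\Gamma_k=(1-\overline{\omega_k})^{-r}\prod_{j\in\Lambda\setminus\{k\}}(1-\omega_j\overline{\omega_k})^{-\ell-1}.
\]
Since $\ell\ge3$ and $\Gamma_{-k}=\overline{\Gamma_k}$, we can choose $\zeta_k=\overline{\zeta_{-k}}$ with
\[
\re\zeta_k>0,\qquad\Gamma_k\zeta_k^{-\ell}=-\Gamma_0\alpha_k\gamma_k .
\]
With $p_k=(1-\alpha_k\tau^2)\omega_k$ and $p_k'=(1-\zeta_k\tau)\omega_k$, define the filter $h=h^\tau$ by
\begin{equation}\label{eq:filter}
N(z)=(1-z)^r\prod_{k\in\Lambda}(1-p_kz)(1-p_k'z)^\ell .
\end{equation}
This is a real filter of order $r$. Its length
\[
L=r+(2r-1)|\Lambda|
\]
does not depend on $\tau$. For small $\tau$, all $p_k$ and $p_k'$ lie in the unit disc, so $\|h\|_{\ell^1}$ and $\|g\|_{\ell^1}$ are at most $2^L$.

\begin{lemma}\label{lem:fractions}
For small $\tau$,
\[
\frac1{N(z)}=\sum_{j=1}^r\frac{G_j}{(1-z)^j}+\sum_{k\in\Lambda}\frac{R_k}{1-p_kz}+\sum_{n\ge0}\phi_nz^n,
\]
where $G_j$ and $\phi_n$ are real, $R_{-k}=\overline{R_k}$, and
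\[
G_j=O(1),\quad G_r=\Gamma_0+O(\tau),\quad\tau^\ell R_k=-\Gamma_0\alpha_k\gamma_k+O(\tau),\quad\|\phi\|_{\ell^1}\le C\tau^{1-2r}.
\]
\end{lemma}

\begin{proof}
Expand $1/N$ in partial fractions, and let the last sum collect the principal parts at the points $1/p_k'$. The symmetries follow because $N$ is real. The function $(1-z)^r/N(z)$ is analytic in $(z,\tau)$ near $(1,0)$, where it equals $\Gamma_0$. This gives the estimates for $G_j$. Next,
\[
R_k=(1-p_k'/p_k)^{-\ell}\bigl(\Gamma_k+O(\tau)\bigr),\qquad1-p_k'/p_k=\zeta_k\tau\bigl(1+O(\tau)\bigr),
\]
which gives the estimate for $R_k$.

For a small fixed $c$, we have $|1/N(z)|\le C\tau^{-\ell-1}$ on the circle $|1-p_k'z|=c\tau$, and this circle encloses no other pole. By Cauchy's estimate, the coefficient of $(1-p_k'z)^{-j}$ is $O(\tau^{j-\ell-1})$. The Taylor coefficients of $(1-p_k'z)^{-j}$ have $\ell^1$ norm $(1-|p_k'|)^{-j}=O(\tau^{-j})$. Summing over $j$ and $k$ gives $\|\phi\|_{\ell^1}\le C\tau^{-\ell-1}$.
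\end{proof}

We now define the preloaded state. Let $|y_*|<1$, and let $(e_n)$ be a real sequence that vanishes for $n<0$. Define states $x_n=((A_{j,n})_j,(B_{k,n})_k)$, $n\in\Z$, by $x_{-1}=x(y_*)$ and
\begin{equation}\label{eq:slow}
\begin{aligned}
A_{1,n}&=A_{1,n-1}+\tau^2e_n,\\
A_{j,n}&=A_{j,n-1}+\tau^2A_{j-1,n}\qquad(2\le j\le r),\\
B_{k,n}&=(1-\alpha_k\tau^2)B_{k,n-1}+\tau^{2r}\Gamma_0^{-1}R_k\,e^{-ikn\omega}e_n .
\end{aligned}
\end{equation}
These recursions can be solved in both time directions. Put
\begin{equation}\label{eq:vtilde}
\tilde v_n=\sum_{j=1}^rG_j\tau^{-2j}A_{j,n}+\Gamma_0\tau^{-2r}\sum_{k\in\Lambda}B_{k,n}e^{ikn\omega}+(\phi*e)_n .
\end{equation}
Each term solves the difference equation of the corresponding partial fraction in Lemma~\ref{lem:fractions}. Hence $\tilde v-h*\tilde v=e$. For $n<0$, the value $\tilde v_n$ does not depend on $(e_n)$, so we may define
\[
\bar v(y_*)=(\tilde v_{-L},\dots,\tilde v_{-1})\in\R^L .
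\]

Now run the scheme \eqref{eq:scheme} with $\|y\|_\infty\le1$ from the initial values $\bar v(y_*)+d$, where $d=(d_{-L},\dots,d_{-1})\in[-1,1]^L$. Extend $d$ by zero and take
\[
e_n=y_n-q_n+(h*d)_n,\qquad n\ge0 .
\]
The sequences $v-d$ and $\tilde v$ satisfy the same recursion and have the same initial values. So $v_n=\tilde v_n$ for $n\ge0$. Moreover, $|e_n|\le C$, and $e_n=y_n-q_n$ for $n\ge L$. By Lemma~\ref{lem:fractions} and \eqref{eq:vtilde}, the quantizer input $v_n+q_n$ satisfies
\begin{equation}\label{eq:input}
\Gamma_0^{-1}\tau^{2r}(v_n+q_n)=w_{x_n}(n\omega)+O\bigl(\tau(1+|x_n|)\bigr),\qquad n\ge0 .
\end{equation}
It remains to bound $x_n$.

Choose a Fibonacci number $P\in[1/\tau,2/\tau]$ and put $\delta=P\tau^2\in[\tau,2\tau]$. Then $P$ is the denominator of a continued fraction convergent of $\omega/2\pi$. The Denjoy--Koksma inequality \cite[Chapter VI.3]{Her} states that, for every real function $u$ of bounded variation on the circle and every $n$,
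\begin{equation}\label{eq:DK}
\Bigl|\sum_{j=n+1}^{n+P}u(j\omega)-\frac P{2\pi}\int_{-\pi}^\pi u\Bigr|\le\operatorname{Var}(u).
\end{equation}
We use it to show that $P$ steps of the scheme approximate one Euler step of the averaged system.

\begin{lemma}\label{lem:averaging}
There is $c_2>0$ such that the following holds. Let $\eps\in(0,1)$, $\tau\le c_2\eps^4$, $|y|\le1-\eps$ and $n\ge-1$. If $\dist(x_n,\mathcal X_y)\le c_1\eps^4$, then $|x_j-x_n|\le C\tau$ for $n<j\le n+P$, and
\[
\bigl|x_{n+P}-x_n-\delta\,\mathcal V(x_n,y)\bigr|\le C\delta\Bigl(\eps^{-2}\tau+\max_{n<j\le n+P}|y_j-y|\Bigr).
\]
\end{lemma}

\begin{proof}
Denote the maximum by $Y$. By Lemma~\ref{lem:fractions}, the coefficient in the last line of \eqref{eq:slow} is
\begin{equation}\label{eq:coefficient}
\tau^{2r}\Gamma_0^{-1}R_k=-\tau^2\bigl(\alpha_k\gamma_k+O(\tau)\bigr).
\end{equation}
Thus $|x_j-x_{j-1}|\le C\tau^2(1+|x_{j-1}|)$. Since $|x_n|\le C$, the first claim follows.

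Let $w=w_{x_n}$. By \eqref{eq:input}, we have $q_j=\sign w(j\omega)$ for $n<j\le n+P$ unless $|w(j\omega)|\le C\tau$. By Lemma~\ref{lem:equilibria} i), the exceptional points $j\omega$ lie in two arcs of length $C\tau\eps^{-2}$. Applying \eqref{eq:DK} to the indicators of these arcs shows that there are at most $C\eps^{-2}$ exceptional indices.

Now apply \eqref{eq:DK} to the real and imaginary parts of $(y-\sign w(\theta))e^{-ik\theta}$. Their variation is at most $C$. For $k\in\Lambda\cup\{0\}$ we obtain
\[
\sum_{j=n+1}^{n+P}e^{-ikj\omega}e_j=P\bigl(y\mathbf 1_{\{k=0\}}-Q_k(x_n)\bigr)+O\bigl(\eps^{-2}+PY\bigr).
\]
Here the terms $(h*d)_j$ contribute $O(1)$. Finally, sum \eqref{eq:slow} over the block and use \eqref{eq:coefficient}. Replacing the intermediate states by $x_n$ in the linear terms costs $O(\delta\tau)$. As $\tau^2\le\delta\tau$, this gives the second claim.
\end{proof}

\subsection{Stability for bandlimited functions}

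We can now state the main theorem for the filters just constructed.

\begin{theorem}[Stability for bandlimited signals]\label{thm:main2}
Let $r\ge3$. There are $c_*,C>0$, depending only on $r$, with the following property. Let $\eps\in(0,1)$, and let $h$ be the filter \eqref{eq:filter} with $\tau=c_*^2\eps^8$. Suppose that $f\in PW_1(\R)$ and
\[
\|f\|_\infty\le1-\eps,\qquad\lambda\ge\pi c_*^{-6}\eps^{-22},\qquad|y_*|\le1-\eps,\qquad|f(0)-y_*|\le c_*^2\eps^6 .
\]
Then, for all initial values in $\bar v(y_*)+[-1,1]^L$, the scheme \eqref{eq:scheme} satisfies $\|v\|_\infty\le C\eps^{-16r}$.
\end{theorem}

The only use of the band limitation is to make consecutive samples close. We prove the corresponding statement for sequences first.

\begin{prop}\label{prop:slow}
There is $c_*\in(0,1)$ such that the following holds for $\eps\in(0,1)$ and the filter \eqref{eq:filter} with $\tau=c_*^2\eps^8$. Suppose that, for all $n\ge0$,
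\[
|y_*|,|y_n|\le1-\eps,\qquad|y_0-y_*|\le c_*^2\eps^6,\qquad|y_{n+1}-y_n|\le c_*^6\eps^{22}.
\]
Then $\|v\|_\infty\le C\tau^{-2r}$ for all initial values in $\bar v(y_*)+[-1,1]^L$.
\end{prop}

\begin{proof}
The constants in this proof do not depend on $c_*$, which is chosen last. By Proposition~\ref{prop:linear}, there are $C_1\ge1$ and $T$ such that, at all the equilibria considered there,
\[
\|e^{tJ}\|\le C_1\quad(t\ge0),\qquad\|e^{tJ}-\Pi\|\le\tfrac12\quad(t\ge T).
\]
Put $\varrho=c_*\eps^6$ and $I=\lceil T/\delta\rceil$. A window of $IP$ steps has length at most $(T+1)\tau^{-2}$. Since $c_*^6\eps^{22}=c_*\varrho\tau^2$, the input changes by at most $Cc_*\varrho$ over such a window. We prove by induction that
\begin{equation}\label{eq:induction}
\dist(x_n,\mathcal X_{y_{n+1}})\le\varrho\qquad\text{for }n=-1,\ IP-1,\ 2IP-1,\dots
\end{equation}
For $n=-1$ this holds when $c_*$ is small, because $|x(y_*)-x(y_0)|\le Cc_*\varrho$. Assume \eqref{eq:induction} for some $n$. Let $y=y_{n+1}$, let $x_*\in\mathcal X_y$ be nearest to $x_n$, and let $J$ and $\Pi$ belong to $x_*$. Write $z_j=x_{n+jP}-x_*$, so that $|z_0|\le\varrho$.

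\smallskip\noindent\textbf{Step 1: the trajectory follows the linearization.}
Suppose that $0\le j<I$ and $|z_j|\le2C_1\varrho$. For small $c_*$, Lemmas~\ref{lem:equilibria} and~\ref{lem:averaging} apply, and $\delta\|J\|\le1$. Expanding $\mathcal V(\cdot,y)$ at $x_*$ gives
\[
z_{j+1}=e^{\delta J}z_j+\delta\xi_j,\qquad
|\xi_j|\le C\bigl(\eps^{-2}\tau+c_*\varrho+\eps^{-6}\varrho^2+\delta\eps^{-4}\varrho\bigr)\le Cc_*\varrho .
\]
The four terms come from averaging, from the variation of the input, from the Taylor remainder, and from replacing $1+\delta J$ by $e^{\delta J}$. Summing this recursion, we find that
\begin{equation}\label{eq:follow}
|z_j-e^{j\delta J}z_0|\le C_1(T+1)\,Cc_*\varrho
\end{equation}
as long as $j\le I$ and all earlier iterates have norm at most $2C_1\varrho$. For small $c_*$, the right-hand side is at most $\varrho$, and then $|z_j|\le2C_1\varrho$ as well. Hence \eqref{eq:follow} holds for all $j\le I$. By Lemma~\ref{lem:averaging}, all states in the window have norm at most $C$.

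\smallskip\noindent\textbf{Step 2: the trajectory returns towards the equilibria.}
By \eqref{eq:follow} and the choice of $T$,
\[
|x_{n+IP}-x_*-\Pi z_0|\le\varrho/2+Cc_*\varrho .
\]
The tangent vector of $\mathcal X_y$ at $x_*$ is $\mathbf t=(0,\dots,0,(ikB_k)_k)$, where the $B_k$ are the coordinates of $x_*$. Since $w_{\mathbf t}=w_{x_*}'$, estimate \eqref{eq:wlower} gives $|\mathbf t|\ge c\eps^2$. Therefore $\Pi z_0=\theta\mathbf t$ with $|\theta|\le C\eps^{-2}\varrho$. The point $x_*+\theta\mathbf t$ differs from the rotation of $x_*$ through the angle $\theta$ by at most $C\theta^2\le Cc_*\varrho$. Finally, the change of the input over the window moves $\mathcal X_y$ by at most $Cc_*\varrho$. Altogether,
\[
\dist(x_{n+IP},\mathcal X_{y_{n+IP+1}})\le\varrho/2+Cc_*\varrho\le\varrho
\]
for small $c_*$. This completes the induction.

Thus $|x_n|\le C$ for all $n\ge-1$. Solving \eqref{eq:slow} backwards gives the same bound for $-L\le n<-1$. The bound on $v$ now follows from \eqref{eq:vtilde} and Lemma~\ref{lem:fractions}.
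\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main2} and~\ref{thm:main}]
Bernstein's inequality gives $|y_{n+1}-y_n|\le\pi/\lambda\le c_*^6\eps^{22}$. So Proposition~\ref{prop:slow} applies, and $\tau^{-2r}=c_*^{-4r}\eps^{-16r}$. This proves Theorem~\ref{thm:main2}. Theorem~\ref{thm:main} is the case $\eps=1-\mu$ and $y_*=f(0)$.
\end{proof}

\begin{remark}
Since $\|g\|_{\ell^1}\le2^L$, the right-hand side of \eqref{eq:error} is at most $C\|\varphi^{(r)}\|_{L^1}\eps^{-16r}\lambda^{-r}$. The filter does not depend on $\lambda$, so each of these schemes has the full $r$-th order error decay.
\end{remark}

\begin{remark}
The same initial vector $\bar v(0)$ works for all signals with $|f(0)|\le c_*^2\eps^6$. Functions in $PW_1(\R)$ vanish at $-\infty$, so it works for every such function of amplitude at most $1-\eps$ if the scheme is started early enough. Alternatively, one can start from $\bar v(0)$ and precede the samples by a linear ramp from $0$ to $f(0)$. By Proposition~\ref{prop:slow}, a ramp of $O(\eps^{-22})$ steps suffices.
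\end{remark}

\section{Conclusions and Future Work}

For orders three and higher, the amplitude range of a greedy scheme depends strongly on the type of filter. The sparse families \eqref{eq:sparse}, at large length $L$, fail within a distance of order $1/L$ from full scale, which matches the $\ell^1$ criterion. With resonators and a preloaded state, a length depending only on the order reaches every amplitude below one for sufficiently oversampled bandlimited signals. The required sampling rate and the size of the state grow polynomially in $1/(1-\mu)$.

The main question left open concerns the initial state. Our argument controls trajectories near a family of self-sustained oscillations. It does not show that a trajectory starting at zero reaches them, and we do not know whether bounded length is possible with zero initial values. It is also open whether bounded length is possible for arbitrary input sequences of amplitude $\mu$, and whether Theorem~\ref{thm:sparse} extends to all filters of minimal support.

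Finally, the random construction in Proposition~\ref{prop:bank} gives a large value of $L(r)$, and we do not propose these filters as circuit designs. The later steps use only (A1) and (A2). Any smaller bank satisfying these two conditions would therefore give shorter filters with the same guarantees, and a computer-assisted search at third order would be a natural next step.

\end{document}
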